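# RandSwitch: Tight Guarantees for Learning-Augmented Bounded-Influence Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much reward a robust policy must lose in a bounded-influence problem with a predicted request sequence. Let $F$ bound the influence of the past, let $\Phi$ be the prediction error in reward units, and suppose that an $\eta$-competitive online oracle is available. The AdaSwitch algorithm of Chen, Chen, Dai, and Zhou is $(\eta-\epsilon)$-robust and loses $O((\Phi+F)/\epsilon)$ against the offline optimum. Under the same assumptions, our randomized algorithm RandSwitch has the same robustness and loses only $O(\Phi+F\ln(\mathrm e/\epsilon))$. More precisely, it loses at most $2\Phi$ plus an explicit remainder that never exceeds $8F/\epsilon$. For small slack, the coefficient $2$ and the order of the remainder are optimal at every error level. Randomization is necessary, because deterministic policies can be forced to lose $\Omega((\Phi+F)/\epsilon)$. The algorithm extends to cost minimization and to approximate offline oracles, where it needs no Monte Carlo simulation.

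## 1. Introduction

A demand forecast lets a decision maker plan ahead, but a plan built on a wrong forecast can do much worse than a classical online algorithm. A learning-augmented policy should keep almost all of the classical worst-case guarantee while losing little when the forecast is good.

Chen et al. (2025) study this goal for *bounded-influence* problems, in which the past changes the best attainable future reward by at most a fixed amount $F$. Examples include lead-time quotation, reusable resource allocation and, for costs, the $k$-server problem. Their algorithm AdaSwitch alternates between an $\eta$-competitive online oracle and plans computed from the prediction. For $0<\epsilon<\eta$, their main theorem gives

$$
\mathsf{ALG}\ \ge\ \max\Big\{(\eta-\epsilon)\mathsf{OPT},\ \ \mathsf{OPT}-\frac{10cL+7\eta\, bL\varphi_M^*}{\epsilon}\Big\}. \tag{1}
$$

In the notation of Section 3, $cL\ge F$ is the scale of the influence and $bL\varphi^*_M\ge\Phi$ is the prediction error.

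Both loss terms in (1) grow as $1/\epsilon$, so a strict robustness target makes every prediction error expensive. Chen et al. leave open whether the dependence on error, instance scale, and slack can be improved. We answer this question for both randomized and deterministic policies.

### 1.1. Our Contributions

**The Randomized Switching Meta-Algorithm.** Call $\mathsf{Reg}=\mathsf{OPT}-\mathsf{ALG}$ the *regret*, and put $\theta=\epsilon/(1-\eta+\epsilon)>\epsilon$. Theorem 1 shows that RandSwitch is $(\eta-\epsilon)$-robust and, without knowing $\Phi$, satisfies

$$
\mathsf{Reg}\le 2\Phi+F\min\{8/\theta,\ C\psi_\theta(\Phi/F)\}.
$$

Here $C$ is an absolute constant, and Table 1 describes the function $\psi_\theta$. This bound is smaller than the loss term in (1) for every admissible choice of parameters. The coefficient of the error falls from $7\eta/\epsilon$ to $2$, and the regret under perfect predictions falls from order $F/\epsilon$ to order $F\ln(1/\epsilon)$.

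*Table 1. Worst-case regret of the best $(\eta-\epsilon)$-robust policy, for fixed $\eta\in(0,1)$ and small $\epsilon$.*

| Error budget | Deterministic policies | Randomized policies |
|---|---|---|
| $\Phi\le F\ln(\mathrm e/\theta)$ | $\Theta((\Phi+F)/\epsilon)$ | $2\Phi+\Theta(F\ln(\mathrm e/\theta))$ |
| $F\ln(\mathrm e/\theta)\le\Phi\le F/\theta^2$ | $\Theta(\Phi/\epsilon)$ | $2\Phi+\Theta\big(\sqrt{F\Phi\ln(\mathrm eF/(\theta^2\Phi))}\big)$ |
| $\Phi\ge F/\theta^2$ | $\Theta(\Phi/\epsilon)$ | $2\Phi+\Theta(F/\theta)$ |

**Matching Lower Bounds.** Theorem 4 proves that the last column of Table 1 is optimal, even for policies that know the error budget. It applies once the instance is large enough, up to a constant factor, for such a bound to be possible. Theorem 5 proves that (1) has the optimal order among deterministic policies. In particular, retuning the thresholds of AdaSwitch cannot give our improvement.

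**Approximate Oracles and Cost Minimization.** Theorems 2 and 3 treat approximate offline oracles and costs. In both settings the coefficient of the error is independent of $\epsilon$, and the additive term is logarithmic in $1/\epsilon$. Theorem 2 also removes the assumption of Chen et al. that the online oracle can be simulated.

## 2. Related Work

**Bounded-Influence Problems.** The framework, the two modes of operation, and the planning routines (reoptimization and batching) are due to Chen et al. (2025). Our bounds for a single epoch are versions of theirs, reproved for completeness. We change the rule that selects the mode.

**Combining Online Algorithms.** The combiner of Blum and Burch (2000) loses a factor $1+\delta$ against the total cost of each component, plus an additive term. Christianson et al. (2023) and Ali (2026) obtain purely multiplicative guarantees, with robustness exponential in $1/\delta$.

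Our elementary update is of the exponential type used for unfair two-state task systems by Bartal et al. (1997) and Seiden (1999). The closest use of that idea is by Skachkov et al. (2026), for caching with next-arrival predictions. They compare two policies through their excess over the prefix optimum and round with a single uniform threshold. We use both devices, and the analysis of our outer layer parallels theirs. Their switch loses a factor $20$ on the predictive excess. It also loses an additive term against the baseline, which is absorbed by slack specific to caching. General bounded-influence problems have no such slack, as Theorem 4 shows.

**Learning with a Protected Baseline.** Even-Dar et al. (2008) and Kapralov and Panigrahy (2011) obtain almost no regret against one designated expert. Daniely and Mansour (2019) and Zhang et al. (2022) add switching costs. Unequal initial weights and rates of the form $\sqrt{T\log(\cdot)}$ come from this literature. Those regret bounds grow with the number of periods $T$, whereas ours depends only on the prediction error. We also use the standard doubling trick and a standard change-of-measure argument (see, e.g., Garivier et al. 2019).

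## 3. The Bounded-Influence Framework

We use the model of Chen et al. (2025). In period $t$ the policy sees a request $e_t$, takes an action $a_t$, and earns $R_t(e_{1:t},a_{1:t})\in[0,L]$. The reward functions and a prediction $e^*_{1:\infty}$ are known in advance. Both request sequences are fixed before the policy randomizes.

The *effective horizon* $M(e)$ is the last period in which some action sequence earns a nonzero reward on $e$. It is assumed finite for both sequences, also after any finite prefix is replaced. After $i$ requests, an estimator supplies an integer $\widehat M_i\ge\max\{i,M(e_{1:i}\circ e^*_{i+1:\infty})\}$, where $\circ$ denotes concatenation. All optima are attained, and all maps and selections are measurable.

For a history $I=(e_{1:s},a_{1:s})$, let $\mathrm{Opt}^I(e_{s+1:t})$ be the largest total reward attainable in periods $s+1,\dots,t$. We omit $I$ when it is empty.

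**Definition 1 (bounded influence).** A problem has *$f$-bounded influence* if $|\mathrm{Opt}^I(e_{s+1:t})-\mathrm{Opt}^{I'}(e_{s+1:t})|\le fL$ for all histories $I,I'$ of length $s$ and all continuations.

**Definition 2 (Lipschitz conditions).** Let $d$ be a metric on requests. A problem is *$(u,v)$-Lipschitz* if replacing the first request $e$ of a finite continuation by $e'$ changes $\mathrm{Opt}^I$ by at most $L\min\{u\,d(e,e'),v\}$. It is *strongly* $(u,v)$-Lipschitz if the same bound holds for the total reward of every fixed action sequence.

**Definition 3 (oracles).** Given a history and a continuation, a *$\gamma$-approximate offline oracle* returns actions worth at least $\gamma\,\mathrm{Opt}^I$. It is *exact* if $\gamma=1$. An *$\eta$-online oracle* is a possibly randomized online policy that can be started after any history. For every fixed endpoint $t$, its expected reward is at least $\eta\,\mathrm{Opt}(e_{1:t})$ from the empty history, and at least $\eta\,\mathrm{Opt}^I(e_{s+1:t})-fL$ from a history $I$ of length $s$.

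**Performance and Error Measures.** Write $M=M(e)$ and $\mathsf{OPT}=\mathrm{Opt}(e_{1:M})$, and let $\mathsf{ALG}$ be the expected total reward of the policy. A policy is *$r$-robust* if $\mathsf{ALG}\ge r\,\mathsf{OPT}$ for all $e$ and $e^*$. Fix any $F\ge L\max\{f,1\}$ and set

$$
r_t=L\min\{u\,d(e_t,e_t^*),v\},\qquad \Phi=\sum_{t=1}^M r_t .
$$

Bound (1) requires $b>0$, $b\ge u$, and $c\ge\max\{v,f,1\}$, and it uses $\varphi_M^*=\sum_{t\le M}\min\{d(e_t,e^*_t),c/b\}$. Hence $\Phi\le bL\varphi_M^*$, and the smallest allowed $F$ is at most $cL$.

For $\theta\in(0,1)$, define

$$
\iota(s)=1+\Big[\ln\frac1{\theta^2s}\Big]_+,\qquad \mu(s)=\sqrt{s\,\iota(s)},\qquad \psi_\theta(s)=\ln\frac{\mathrm e}{\theta}+\mu\big(\min\{s,\theta^{-2}\}\big),
$$

with $\mu(0)=0$. The function $\mu$ is increasing and satisfies $\mu(s)\ge\sqrt s$ and $\mu(2s)\le\sqrt2\,\mu(s)$. For $s\ge1$ we have $\iota(s)\le2\ln(\mathrm e/\theta)$. Treating $s\ge1$ and $s<1$ separately gives

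$$
\psi_\theta(s)\le s+3\ln(\mathrm e/\theta). \tag{2}
$$

The letter $C$ denotes an absolute constant, which may differ between statements.

## 4. The Randomized Switching Meta-Algorithm

RandSwitch is in either *conservative* or *predictive* mode. An *epoch* is a maximal run of periods in one mode. After seeing $e_t$, the algorithm computes a charge $y_t$ for the conservative mode and a charge $z_t$ for the predictive mode. The charges depend only on the requests and the prediction.

The algorithm then selects the probability $p_t$ of being predictive. If each entry into predictive mode is charged $\kappa$, the expected total charge through period $T$ is

$$
\Lambda_T=\sum_{t=1}^T\Big((1-p_t)y_t+p_tz_t+\kappa[p_t-p_{t-1}]_+\Big),\qquad p_0=0 .
$$

The rule for $p_t$ is built from one update. For $\delta>0$, $w\in(0,1]$, and $g,h\ge0$, let $\mathrm{Step}_\delta(w;g,h)=(w',\tilde g)$, where

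$$
\tilde g=\min\Big\{g,\ (1+\delta)\Big(h+\frac1\delta\ln\frac1w\Big)\Big\},\qquad w'=w\exp\Big(\delta\Big(\frac{\tilde g}{1+\delta}-h\Big)\Big).
$$

Here $w$ is the weight of the option charged $h$. The other option's charge $g$ is truncated just enough to keep $w'\le1$. For $j\ge1$, put

$$
\delta_j=\min\Big\{1,\sqrt{\iota(2^j)/2^j}\Big\},\qquad \nu_j=\min\{1,\ \theta\delta_j2^j/8\}.
$$

> **Algorithm 1. The probability rule**
>
> **Input:** $\theta\in(0,1)$ and $\kappa>0$. All charges are first divided by $\kappa$.
>
> **Initialize:** stage $j=0$, $q_0=0$, $w_0=1$, and $\delta_*=\theta/(2-\theta)$.
>
> In each period $t$:
>
> 1. If $j=0$, set $(q_t,\tilde y_t)=(0,y_t)$. Otherwise set $(q_t,\tilde y_t)=\mathrm{Step}_{\delta_j}(q;y_t,z_t)$, where $q=\nu_j$ in the first period of stage $j$ and $q=q_{t-1}$ in its later periods.
> 2. Set $h_t=(1-q_t)y_t+q_tz_t+[q_t-q_{t-1}]_+$.
> 3. Set $(w_t,\tilde z_t)=\mathrm{Step}_{\delta_*}(w_{t-1};z_t,h_t)$ and output $p_t=1-w_t(1-q_t)$.
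> 4. If the values $\tilde y$ of stage $j$ sum to at least $2^j$, start stage $j+1$ in the next period.

The inner layer $q_t$ starts each stage with a predictive weight $\nu_j$, paid for by the robustness slack of the preceding stage. This weight grows exponentially while the predictions are accurate. The outer layer $w_t$ spends the remaining slack to cap the remainder when the error is large.

**Lemma 1.** *Suppose that $0\le y_t\le\kappa$ and $z_t\ge0$. For every $T$, with $Y=\sum_{t\le T}y_t$ and $Z=\sum_{t\le T}z_t$, Algorithm 1 satisfies*

$$
\Lambda_T\le\min\Big\{\frac{Y}{1-\theta},\ \ Z+\frac{2\kappa}{\theta},\ \ Z+C\kappa\,\psi_\theta(Z/\kappa)\Big\}.
$$

The proof is in Section EC.1.

### 4.1. RandSwitch with an Exact Offline Oracle

Let $x_t=\mathrm{Opt}(e_{1:t})-\mathrm{Opt}(e_{1:t-1})$. Then $x_t\in[0,L]$ and $\sum_{t\le M}x_t=\mathsf{OPT}$. We assume $\eta<1$, since otherwise the online oracle is already optimal.

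> **Algorithm 2. RandSwitch with an exact offline oracle**
>
> **Initialize:** $\theta=\epsilon/(1-\eta+\epsilon)$ and $\kappa=4F$. Draw $U$ uniformly from $(0,1)$, once.
>
> In each period $t$:
>
> 1. Observe $e_t$. Give $y_t=(1-\eta)x_t$ and $z_t=2r_t$ to Algorithm 1 and receive $p_t$.
> 2. If $U>p_t$ (conservative mode), follow the online oracle. Each conservative epoch starts a fresh copy from the realized history.
> 3. If $U\le p_t$ (predictive mode), compute an optimal plan for $e_t\circ e^*_{t+1:\widehat M_t}$ from the realized history and take its first action.

**Theorem 1.** *Consider a $(u,v)$-Lipschitz problem with $f$-bounded influence, an exact offline oracle, and an $\eta$-online oracle. For $0<\epsilon<\eta<1$, RandSwitch achieves*

$$
\mathsf{ALG}\ \ge\ \max\Big\{(\eta-\epsilon)\mathsf{OPT},\ \ \mathsf{OPT}-2\Phi-F\min\big\{8/\theta,\ C\psi_\theta(\Phi/F)\big\}\Big\}.
$$

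*In particular, $\mathsf{Reg}\le2\Phi+8F/\epsilon$ and $\mathsf{Reg}\le C(\Phi+F\ln(\mathrm e/\epsilon))$.*

*Proof idea.* By bounded influence, the increments $x_t$ approximate the optimum of every interval to within $F$, whatever the earlier actions were. Once $U$ is fixed, the epochs are deterministic, so the guarantee of the online oracle applies to each conservative epoch. Summing over epochs gives $\mathsf{Reg}\le\Lambda_M$, and Lemma 1 finishes the argument. The details are in Section EC.2.

### 4.2. RandSwitch with a $\gamma$-Approximate Offline Oracle

Fix $\alpha\ge1$ and put $\rho=\gamma\alpha/(\alpha+\gamma)$. We assume $\rho>\eta$, since otherwise the online oracle already earns $\rho\,\mathsf{OPT}$. Take $\kappa=(\alpha+3)F$ and make two further changes to Algorithm 2.

**Charges.** The increments $x_t$ are no longer available, so we replace them by a clock. Fix a reference action sequence $a^0$. Let $s<t$ be the latest *tick*, with $s=0$ if there has been none. Period $t$ is a tick if the offline oracle's plan for $e_{s+1:t}$ after the history $(e_{1:s},a^0_{1:s})$ is worth at least $2F$. Set $y_t=(\rho-\eta)F$ at ticks and $y_t=0$ otherwise.

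**Predictive Actions.** A predictive epoch is split into batches. At the start $\tau$ of a batch, query the offline oracle from the realized history on $e^*_{\tau:t}$, for $t=\tau,\dots,\max\{\tau,\widehat M_{\tau-1}\}$. Execute the first plan worth at least $\alpha F$, and then start a new batch. If there is no such plan, use $a^0$ for the rest of the epoch. A batch is abandoned when its epoch ends.

**Theorem 2.** *Consider a strongly $(u,v)$-Lipschitz problem with $f$-bounded influence, a $\gamma$-approximate offline oracle, and an $\eta$-online oracle. For $0<\epsilon<\eta<\rho$, this variant achieves*

$$
\mathsf{ALG}\ge\max\Big\{(\eta-\epsilon)\mathsf{OPT},\ \ \rho\,\mathsf{OPT}-\frac C\gamma\Big(\Phi+\alpha F\ln\frac{\mathrm e}{\theta}\Big)\Big\}.
$$

Theorem 2 of Chen et al. has the same factor $\rho$ and the loss term $(17\alpha cL+\frac{17}5\eta bL\varphi^*_M)/\epsilon$. It also requires a resettable simulator for the online oracle. Our proof is in Section EC.3.

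### 4.3. RandSwitch for Cost Minimization

Now let the per-period payoffs be costs in $[0,L]$, and let all optima be minima. Following Chen et al., an *$(\eta,\beta)$-online oracle* has expected cost at most $\eta\,\mathrm{Opt}+\beta$ from the empty history, and at most $\eta(\mathrm{Opt}^I+fL)$ from any other history $I$. For $\eta>1$ and $\epsilon>0$, run Algorithm 2 with

$$
y_t=(\eta-1)x_t,\qquad \theta=\frac{\epsilon}{\eta-1+\epsilon},\qquad\kappa=2(\eta+1)F .
$$

**Theorem 3.** *For a $(u,v)$-Lipschitz cost problem with $f$-bounded influence, an exact offline oracle, and an $(\eta,\beta)$-online oracle, the expected cost of this variant satisfies*

$$
\mathsf{ALG}\le\beta+\min\Big\{(\eta+\epsilon)\mathsf{OPT},\ \ \mathsf{OPT}+2\Phi+F\min\Big\{\frac{4(\eta+1)}\theta,\ C\eta\,\psi_\theta\Big(\frac{\Phi}{\eta F}\Big)\Big\}\Big\}.
$$

The corresponding coefficient of the error in Theorem 3 of Chen et al. is $4+5(\eta-1)/\epsilon$. Our proof is in Section EC.4.

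## 5. Lower Bounds

### 5.1. Problem Setting

For $\eta\in(0,1)$ and an integer $f\ge1$, we define a reward problem $\mathcal P_{f,\eta}$ with $L=1$ and $F=f$. Period $1$ pays nothing, and the later periods form consecutive *blocks* of length $f$.

A request is $\bot$ (no demand), $\mathsf n$ (normal demand), or a label $\omega\in[0,1]$. An action is either $\mathsf{safe}$ or a guess $g\in[0,1]$. The action taken in the period just before a block is the *contract* for that block. Each period of the block pays as follows.

| Contract | Request $\bot$ | Request $\mathsf n$ | Label $\omega$ |
|---|---|---|---|
| $\mathsf{safe}$ | $0$ | $\eta/2$ | $\eta$ |
| guess $g$ | $0$ | $1/2$ | $\mathbb I(g=\omega)$ |

Set $d(\mathsf n,\omega)=1/2$ for every label $\omega$, and let all other distances between distinct requests be $1$. This is a metric, and the problem satisfies the assumptions of Theorem 1:

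- Changing one request changes only that period's reward, by at most the distance. So the problem is strongly $(1,1)$-Lipschitz.
- A history fixes the contract of at most one unfinished block. So the problem has $f$-bounded influence.
- The safe contract earns $\eta$ times the largest reward in each column. So always playing $\mathsf{safe}$ is a deterministic $\eta$-online oracle.

The prediction $e^{*,T}$ equals $\mathsf n$ through the end of block $T$ and $\bot$ afterwards. Its offline optimum is $\mathsf{OPT}^*=FT/2$.

### 5.2. Randomized and Deterministic Policies

As in Section 4.1, let $\theta=\epsilon/(1-\eta+\epsilon)$.

**Theorem 4.** *For every $\eta_0\in(0,1)$ there are $c_0,\theta_0>0$ with the following property. Let $\eta\in[\eta_0,1)$, $f\ge1$, $B\ge0$, and $\epsilon\in(0,\eta)$ with $\theta\le\theta_0$. Suppose that*

$$
(1-\eta)\mathsf{OPT}^*\ge9\big(B+F\ln(\mathrm e/\theta)\big). \tag{3}
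$$

*Then for every randomized $(\eta-\epsilon)$-robust policy for $\mathcal P_{f,\eta}$, given the prediction $e^{*,T}$, some realized sequence has $\Phi\le B$ and*

$$
\mathsf{Reg}\ge2B+c_0F\,\psi_\theta(B/F).
$$

Condition (3) is necessary up to a constant factor, because always playing $\mathsf{safe}$ has regret at most $(1-\eta)(\mathsf{OPT}^*+B)$.

**Theorem 5.** *Let $0<\epsilon<\eta<1$, $f\ge1$, and $B\ge0$, and let $T$ be sufficiently large. For every deterministic $(\eta-\epsilon)$-robust policy for $\mathcal P_{f,\eta}$, given the prediction $e^{*,T}$, some realized sequence has $\Phi\le B$ and*

$$
\mathsf{Reg}\ge\frac{(1-\eta)(\eta-\epsilon)}{\epsilon}\max\{F,2B\}.
$$

AdaSwitch is deterministic whenever its online oracle is. For such oracles, Theorem 5 and bound (1) give the middle column of Table 1. Section EC.5 proves Theorems 4 and 5.

## 6. Applications

Chen et al. (2025, Sections 5–7) construct exact offline oracles and online oracles for three problems, and prove the following properties.

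- **Lead-time quotation** with patience limit $\ell$ has $L=\ell$, $f=\ell-1$, and $(u,v)=(1,(\ell+1)/2)$.
- **Reusable resource allocation** with duration $D$ has $L=1$, $f=D-1$, and $(u,v)=(1,1)$.
- **The $k$-server problem** on a metric of diameter at most $1$, including caching, has $L=1$, $f=k$, and $(u,v)=(2,2)$.

Write $\varphi=\sum_{t\le M}d(e_t,e_t^*)$ and $\bar D=\max\{D-1,1\}$. Substituting into Theorems 1 and 3 gives Table 2. In each row, both algorithms use the same oracles and have the same robustness guarantee.

*Table 2. Bounds on the expected gap to the offline optimum.*

| Problem | AdaSwitch | RandSwitch |
|---|---|---|
| Lead-time quotation | $(7\eta\ell\varphi+10\ell^2)/\epsilon$ | $2\ell\varphi+\ell^2\min\{8/\epsilon,\,C\psi_\theta(\varphi/\ell)\}$ |
| Reusable resources | $(7\eta\varphi+10\bar D)/\epsilon$ | $2\varphi+\bar D\min\{8/\epsilon,\,C\psi_\theta(\varphi/\bar D)\}$ |
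| $k$-server ($\eta\ge2$, $\epsilon\le\eta$) | $\beta+O((\eta\varphi+\eta^2k)/\epsilon)$ | $\beta+4\varphi+C\eta k\,\psi_\theta(2\varphi/(\eta k))$ |

## 7. Managerial Interpretation and Implementation Considerations

Under a deterministic switching rule, halving the robustness slack roughly doubles the worst-case price of each forecast error. Under RandSwitch, the leading error term does not depend on the slack, and the fixed loss grows only logarithmically. The exact variants make at most two offline-oracle calls per period and use one uniform random number beyond those of the online oracle.

These guarantees hold in expectation, for demand that does not react to the policy's random choices. They do not promise the robustness target on every run.

## 8. Conclusion and Future Directions

For reward maximization with an exact offline oracle, small slack, and $\eta$ bounded away from zero, the optimal worst-case regret of a robust policy is $2\Phi+\Theta(F\psi_\theta(\Phi/F))$. One policy attains it at all error levels simultaneously.

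We have not optimized the constants in the remainder. Our lower bounds concern the framework as a whole, so individual applications may admit better guarantees. The sharp dependence on $\eta$ as $\eta\to0$ remains open, as do matching lower bounds for Theorems 2 and 3.

# Electronic Companion

## EC.1. Proof of Lemma 1

By scaling, assume $\kappa=1$.

**Lemma EC.1.** *If $(w',\tilde g)=\mathrm{Step}_\delta(w;g,h)$, then $w'\in(0,1]$, $0\le\tilde g\le g$, and*

$$
(1-w')g+w'h+[w'-w]_+\le\tilde g+\frac{w-w'}\delta, \tag{EC.1}
$$

$$
\tilde g=(1+\delta)h+\Big(1+\frac1\delta\Big)\ln\frac{w'}w. \tag{EC.2}
$$

*Proof.* The ranges and (EC.2) follow from the definition. Since $1-1/a\le\ln a$ for $a>0$,

$$
w'-w\le w'\ln\frac{w'}w=\delta w'\Big(\frac{\tilde g}{1+\delta}-h\Big).
$$

In particular $[w'-w]_+\le\delta w'\tilde g/(1+\delta)$. Adding this to the display divided by $\delta$ gives

$$
\frac{w'-w}\delta+[w'-w]_+\le w'(\tilde g-h).
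$$

Finally, $\tilde g<g$ only if $w'=1$, so $(1-w')g=(1-w')\tilde g$. Adding this identity gives (EC.1). ∎

Fix $T$ and let $n$ be the stage containing period $T$. Let $G_j,H_j,Z_j$ be the sums of $\tilde y_t,h_t,z_t$ over the periods $t\le T$ of stage $j$. Put $G=\sum_jG_j\le Y$ and $H=\sum_jH_j$. Because $y_t\le1$,

$$
G_j\le2^{j+1}\quad(j\le n),\qquad G_j\ge2^j\quad(j<n).
$$

**Charge of the inner layer.** We have $H_0=G_0$. In the first period of a stage $j\ge1$, we have $[q_t-q_{t-1}]_+\le[q_t-\nu_j]_++\nu_j$. Summing (EC.1) over the stage and using $\delta_j\le1$ gives

$$
H_j\le G_j+\frac{\nu_j}{\delta_j}+\nu_j\le G_j+\frac{\theta2^j}4\le G_j+\frac\theta2G_{j-1}.
$$

Therefore

$$
H\le(1+\theta/2)\,G. \tag{EC.3}
$$

**Comparison with the predictive charges.** Write $\iota_j=\iota(2^j)$ and $\mu_j=\mu(2^j)$. We claim that $G_j-Z_j\le5\mu_j$.

If $j=0$ or $\iota_j>2^j$, then $G_j\le2^{j+1}\le2\mu_j$. Otherwise $\delta_j=\sqrt{\iota_j/2^j}\ge2^{-j/2}$, so

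$$
\ln\frac1{\nu_j}\le\ln8+\frac{\iota_j-1}2\le3\iota_j .
$$

Summing (EC.2) over the stage and using $q_t\le1$ gives $G_j/(1+\delta_j)\le Z_j+3\iota_j/\delta_j$. Hence

$$
G_j-Z_j\le\delta_jG_j+3\iota_j/\delta_j\le2\mu_j+3\mu_j,
$$

which proves the claim.

Since $\iota_{n-i}\le(1+i)\iota_n$, the Cauchy–Schwarz inequality yields

$$
\sum_{j\le n}\mu_j\le\mu_n\sum_{i\ge0}2^{-i/2}\sqrt{1+i}\le(1-2^{-1/2})^{-3/2}\mu_n\le7\mu_n .
$$

Thus $G\le Z+35\mu_n$. Also $G\ge2^n-1$ and $\mu_n\ge1$, so $2^n\le Z+36\mu_n$. At least one of two cases therefore holds.

- If $2^n\le2Z$, then $\mu_n\le\sqrt2\,\mu(Z)$.
- If $2^n\le72\mu_n$, then $\mu_n^2=2^n\iota_n$ gives $\mu_n\le72\iota_n\le144\ln(\mathrm e/\theta)$.

In both cases, for an absolute constant $C_1$,

$$
G\le Z+C_1\big(\mu(Z)+\ln(\mathrm e/\theta)\big). \tag{EC.4}
$$

**The outer layer.** From $p_t=1-w_t(1-q_t)$ we get

$$
p_t-p_{t-1}=w_t(q_t-q_{t-1})+(w_{t-1}-w_t)(1-q_{t-1}).
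$$

So the period-$t$ term of $\Lambda_T$ is at most $(1-w_t)z_t+w_th_t+[w_{t-1}-w_t]_+$. Now use $[w_{t-1}-w_t]_+=[w_t-w_{t-1}]_++(w_{t-1}-w_t)$, inequality (EC.1), and $1+1/\delta_*=2/\theta$. Summing over $t$ gives

$$
\Lambda_T\le\sum_{t\le T}\tilde z_t+\frac2\theta(1-w_T). \tag{EC.5}
$$

Since $\tilde z_t\le z_t$, this proves $\Lambda_T\le Z+2/\theta$, the second bound of the lemma.

By (EC.2), $\sum_t\tilde z_t=H/(1-\theta/2)+(2/\theta)\ln w_T$. Substitute this into (EC.5), and use $\ln w_T\le w_T-1$ and (EC.3):

$$
\Lambda_T\le\frac{1+\theta/2}{1-\theta/2}\,G\le\frac G{1-\theta}. \tag{EC.6}
$$

As $G\le Y$, this proves the first bound.

For the third bound, suppose first that $\theta>1/2$ or $Z>\theta^{-2}$. Then $2/\theta\le4\psi_\theta(Z)$, and the second bound suffices. Otherwise $1/(1-\theta)\le1+2\theta\le2$ and $\theta Z\le\sqrt Z\le\mu(Z)$. Then (EC.4) and (EC.6) give $\Lambda_T\le Z+(2+2C_1)\psi_\theta(Z)$. ∎

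## EC.2. Supplementary Proofs for Section 4.1

For an interval $J=\{s+1,\dots,t\}$, write $e_J=e_{s+1:t}$ and $x(J)=\sum_{i\in J}x_i$. Define $r(J)$, $y(J)$, and $z(J)$ in the same way.

The Lipschitz condition also applies when a later request of a continuation is changed. To see this, fix the actions before that request, apply Definition 2 after the resulting history, and optimize over the fixed actions. Changing requests one at a time then shows that replacing $e_J$ by $e^*_J$ changes an optimum by at most $r(J)$. Under the strong condition, the same holds for the reward of a fixed plan.

**Lemma EC.2.** *For every history $I=(e_{1:s},a_{1:s})$, we have $|\mathrm{Opt}^I(e_J)-x(J)|\le F$.*

*Proof.* The value $\mathrm{Opt}(e_{1:t})$ is the optimum, over histories $I'=(e_{1:s},a'_{1:s})$, of the reward of $I'$ plus $\mathrm{Opt}^{I'}(e_J)$. The second term is always within $F$ of $\mathrm{Opt}^I(e_J)$. The optimum of the first term is $\mathrm{Opt}(e_{1:s})$. ∎

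**Lemma EC.3.** *If Algorithm 2 is predictive throughout $J$, then its reward in $J$ is at least $x(J)-2r(J)-2F$.*

*Proof.* Let $I_i$ be the realized history through period $i$, and let $V_i$ be the reward earned in periods $s+1,\dots,i$. Choose $n>t$ beyond the effective horizons of all sequences $e_{1:i}\circ e^*_{i+1:\infty}$ with $s\le i\le t$. Put $W_i=V_i+\mathrm{Opt}^{I_i}(e^*_{i+1:n})$.

For $i\in J$, the action $a_i$ begins an optimal plan for $e_i\circ e^*_{i+1:n}$. Hence

$$
W_i=V_{i-1}+\mathrm{Opt}^{I_{i-1}}(e_i\circ e^*_{i+1:n})\ge W_{i-1}-r_i .
$$

It follows that

$$
\begin{aligned}
W_t&\ge\mathrm{Opt}^{I_s}(e^*_{s+1:n})-r(J)\\
&\ge\mathrm{Opt}^{I_s}(e_J\circ e^*_{t+1:n})-2r(J)\\
&\ge\mathrm{Opt}^{I_s}(e_J)+\mathrm{Opt}^{I_t}(e^*_{t+1:n})-F-2r(J).
\end{aligned}
$$

For the last step, follow an optimal plan for $e_J$, continue optimally, and apply bounded influence at time $t$. Now cancel $\mathrm{Opt}^{I_t}(e^*_{t+1:n})$ and apply Lemma EC.2. ∎

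### Proof of Theorem 1

**Epoch setup.** Fix $e$ and $e^*$, and truncate all epochs at $M$. The numbers $p_t$ are deterministic, so $U$ determines the epochs. Let $N$ be the number of predictive epochs. Let $Y_{\mathrm c}$ be the sum of $y_t$ over conservative periods, and let $Z_{\mathrm p}$ be the sum of $z_t$ over predictive periods.

Period $t$ is predictive with probability $p_t$. A predictive epoch starts at $t$ exactly when $p_{t-1}<U\le p_t$. Hence

$$
\mathbb E[Y_{\mathrm c}+Z_{\mathrm p}+\kappa N]=\Lambda_M. \tag{EC.7}
$$

**Epoch reward bounds.** Condition on $U$. A conservative epoch $J$ that starts in period $1$ earns at least $\eta x(J)$ in expectation.

For any other conservative epoch $J$, condition also on its starting history. Its endpoint is fixed and its oracle copy is fresh. By Definition 3 and Lemma EC.2, its expected reward is at least

$$
\eta(x(J)-F)-F\ge\eta x(J)-2F .
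$$

There are at most $N$ such epochs, because each follows a predictive epoch.

**Combining epoch bounds.** Add these bounds to those of Lemma EC.3 for the predictive epochs. Given $U$, the expected total reward is at least

$$
\mathsf{OPT}-Y_{\mathrm c}-Z_{\mathrm p}-4FN .
$$

By (EC.7), $\mathsf{Reg}\le\Lambda_M$. Since $y_t\le L\le\kappa$, Lemma 1 applies with $Y=(1-\eta)\mathsf{OPT}$, $Z=2\Phi$, and $\kappa=4F$.

Its first bound equals $(1-\eta+\epsilon)\mathsf{OPT}$, which gives robustness. Its other two bounds give the error-dependent guarantee, because $\psi_\theta$ is nondecreasing. The last sentence of the theorem follows from $\theta>\epsilon$ and (2). ∎

## EC.3. Proof of Theorem 2

Lemma EC.2 uses no oracle, so it remains valid. The ticks do not depend on executed actions. Hence (EC.7) and the bounds for conservative epochs also remain valid.

**Predictive epochs.** Let $J$ be a fully executed batch with starting history $I$, and let $V$ be the value of its plan on $e^*_J$. Then $V\ge\gamma\,\mathrm{Opt}^I(e_J^*)$ and $V\ge\alpha F$. Since $1/\rho=1/\gamma+1/\alpha$,

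$$
V\ge\rho\big(\mathrm{Opt}^I(e^*_J)+F\big)\ge\rho\big(x(J)-r(J)\big).
$$

By the strong Lipschitz condition, the realized reward in $J$ is at least $\rho x(J)-2r(J)$.

An epoch may end with a segment $J$ in which the plan was abandoned or no plan was found. In the first case, the query on $e^*_J$ returned less than $\alpha F$. In the second case, every query did, and no reward is possible on the predicted requests beyond the last queried endpoint. So $\mathrm{Opt}^I(e^*_J)<\alpha F/\gamma$ in both cases, and

$$
\rho x(J)-2r(J)\le\rho(\alpha/\gamma+1)F=\alpha F .
$$

Rewards are nonnegative, so every predictive epoch $J$ earns at least $\rho x(J)-z(J)-\alpha F$.

**The clock.** Cut time after each tick. By Lemma EC.2, the increments $x_t$ sum to at least $F$ on each piece that ends in a tick. On every piece they sum to at most $2F/\gamma+F+L\le4F/\gamma$.

An interval with $n$ ticks contains at least $n-1$ complete pieces and is covered by at most $n+1$ pieces. So every interval $J$ satisfies

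$$
y(J)-F\ \le\ (\rho-\eta)x(J)\ \le\ \frac4\gamma\big(y(J)+F\big). \tag{EC.8}
$$

Every tick in $\{1,\dots,M\}$ ends a complete piece within that interval. Thus $Y=\sum_{t\le M}y_t\le(1-\eta)\mathsf{OPT}$.

**Combining epoch bounds.** Let $X_{\mathrm c}$ and $X_{\mathrm p}$ be the sums of $x_t$ over conservative and predictive periods. The expected reward $V_U$ given $U$ satisfies

$$
V_U\ge\eta X_{\mathrm c}+\rho X_{\mathrm p}-Z_{\mathrm p}-(\alpha+2)FN .
$$

Apply the left inequality of (EC.8) to the $N$ predictive epochs. This gives $V_U\ge\eta\,\mathsf{OPT}+Y-(Y_{\mathrm c}+Z_{\mathrm p}+\kappa N)$. By (EC.7) and Lemma 1,

$$
\mathsf{ALG}\ge\eta\,\mathsf{OPT}-\frac{\theta Y}{1-\theta}\ge(\eta-\epsilon)\mathsf{OPT}.
$$

Next apply the right inequality of (EC.8) to the at most $N+1$ conservative epochs. This gives

$$
\rho\,\mathsf{OPT}-V_U\le\frac4\gamma\big(Y_{\mathrm c}+Z_{\mathrm p}+\kappa N+F\big).
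$$

The right side has expectation $(4/\gamma)(\Lambda_M+F)$. Lemma 1, inequality (2), and $\kappa\le4\alpha F$ complete the proof. ∎

## EC.4. Proof of Theorem 3

For costs we still have $x_t\in[0,L]$, so $0\le y_t\le\kappa$. The proofs of Lemmas EC.2 and EC.3 do not use the sign of the rewards, so they apply to negated costs. A predictive epoch $J$ therefore costs at most $x(J)+z(J)+2F$.

Condition on $U$. An initial conservative epoch $J$ has expected cost at most $\eta x(J)+\beta$. Each of the at most $N$ other conservative epochs has expected cost at most $\eta(x(J)+2F)$.

Summing and using (EC.7) with $\kappa=2(\eta+1)F$ gives $\mathsf{ALG}\le\beta+\mathsf{OPT}+\Lambda_M$. Now apply Lemma 1, noting that $Y/(1-\theta)=(\eta-1+\epsilon)\mathsf{OPT}$, $Z=2\Phi$, and $2\eta F\le\kappa\le4\eta F$. ∎

## EC.5. Supplementary Proofs for Section 5

A binary string $\chi=\chi_{1:k}$ and labels $\omega_1,\dots,\omega_k$ define a realized sequence as follows. Period $1$ has request $\mathsf n$. All requests in block $i\le k$ equal $\mathsf n$ if $\chi_i=0$, and they equal $\omega_i$ if $\chi_i=1$. All later requests are $\bot$.

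This sequence has $\mathsf{OPT}=F\sum_{i\le k}(1+\chi_i)/2$. When $k=T$, it has $\Phi=F|\chi|/2$, where $|\chi|$ is the number of ones. Put $s=B/F$ and $m=\lfloor2s\rfloor$. A string of length $T$ with at most $m$ ones then has $\Phi\le B$.

### Proof of Theorem 4

We show that robustness forces the policy to be mostly safe when errors are slightly too frequent for guessing to pay. A change of measure then shows that it is still often safe when errors are slightly rarer and guessing does pay.

**Block rewards.** Draw the labels independently and uniformly from $[0,1]$. A contract is chosen before its block begins, so a guess is correct with probability zero. Let $P_i$ be the probability, over the labels and the policy's randomness, that the contract for block $i$ is a guess. It depends only on $\chi_{1:i-1}$. Define

$$
\zeta=\frac{1-\eta}{1+\eta},\qquad\xi_i=\frac{1+\eta}2(\zeta-\chi_i).
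$$

Thus $\xi_i=(1-\eta)/2$ if $\chi_i=0$, and $\xi_i=-\eta$ if $\chi_i=1$. In units of $F$, the expected reward of block $i$ is $\eta(1+\chi_i)/2+P_i\xi_i$, and its expected regret is

$$
\Delta_i(\chi)=\chi_i+(1-P_i)\xi_i\in[0,1].
$$

Robustness holds for every choice of labels, and $\mathsf{OPT}\le Fk$. So every string of length $k$ satisfies

$$
\sum_{i\le k}P_i\xi_i\ge-\epsilon k. \tag{EC.9}
$$

Assume $\theta_0\le1/2$. Call a pair $(\delta,\lambda)$ *admissible* if

$$
0<\delta\le1,\qquad0<\lambda\le\ln\frac{\eta\delta}{16\theta},\qquad\text{and either }\ \delta=1\ \text{ or }\ \lambda\le s\delta^2 .
$$

Fix such a pair and set $k=\lfloor\eta\lambda/(8\delta^2\zeta)\rfloor$. Then $\zeta k\le\max\{s,\ln(\mathrm e/\theta)\}/8$. Condition (3) gives $\zeta T\ge9(s+\ln(\mathrm e/\theta))$, so

$$
\zeta(T-k)\ge8s+8\ge4(m+1). \tag{EC.10}
$$

**A robust policy is often safe.** Put $\zeta_-=(1-\delta)\zeta$ and $\zeta_+=(1+\eta\delta)\zeta\le1-\eta$. Suppose $k\ge1$. Let $\bar P_\pm$ be the expectation of $\frac1k\sum_{i\le k}P_i$ when the bits are independent with mean $\zeta_\pm$.

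Under $\zeta_+$, the variable $\xi_i$ is independent of $P_i$ and has mean $-\eta\delta(1-\eta)/2$. Take expectations in (EC.9) and use $\epsilon/(1-\eta)=\theta/(1-\theta)\le2\theta$. This gives

$$
\bar P_+\le\frac{4\theta}{\eta\delta}\le\frac{\mathrm e^{-\lambda}}4 .
$$

The relative entropy of the $\zeta_-$ law on $k$ bits with respect to the $\zeta_+$ law is at most

$$
k\,\frac{(\zeta_+-\zeta_-)^2}{\zeta_+(1-\zeta_+)}\le\frac{4k\delta^2\zeta}\eta\le\frac\lambda2 .
$$

Consider the random map that picks $i\le k$ uniformly and outputs $1$ with probability $P_i$, and $0$ otherwise. By the data-processing inequality, the relative entropy of $\mathrm{Bernoulli}(\bar P_-)$ with respect to $\mathrm{Bernoulli}(\bar P_+)$ is also at most $\lambda/2$. Binary entropy is at most $\ln2$, so this relative entropy is at least $\bar P_-(\lambda+\ln4)-\ln2$. Hence $\bar P_-\le1/2$, that is,

$$
\mathbb E_{\zeta_-}\sum_{i\le k}(1-P_i)\ge\frac k2. \tag{EC.11}
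$$

This inequality also holds when $k=0$.

**The hard sequence.** Draw independent bits $\chi_{1:T}$ with mean $\zeta_-$ in the first $k$ positions and mean $\zeta$ afterwards. Let $\tau$ be the position of the $(m+1)$st one, or $T$ if there is no such position. Obtain $\chi'$ from $\chi$ by turning every one after the $m$th into a zero.

The string $\chi'$ respects the error budget and agrees with $\chi$ before $\tau$. Since $\Delta_i\in[0,1]$,

$$
\sum_{i\le T}\Delta_i(\chi')\ \ge\ \sum_{i\le\tau}\Delta_i(\chi)-1\ =\ \min\{|\chi|,m+1\}+\sum_{i\le\tau}(1-P_i)\xi_i-1. \tag{EC.12}
$$

By (EC.10) and Chebyshev's inequality, $\Pr(|\chi|\le m)\le4/(\zeta(T-k))\le1/(m+1)$. So the first term on the right of (EC.12) has expectation at least $m$.

For the second term, $\chi_{1:i-1}$ determines both $P_i$ and the event $\{i\le\tau\}$. The mean of $\xi_i$ is $\delta(1-\eta)/2\ge\delta\zeta/2$ for $i\le k$, and it is $0$ for $i>k$.

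Markov's inequality gives $\Pr(\tau<k)\le\zeta_-k/(m+1)$. This bound is $0$ if $\delta=1$. Otherwise it is at most $1/4$, because $\zeta k\le s/8$ and $m+1\ge2s$. By (EC.11), the second term has expectation at least

$$
\frac{\delta\zeta}2\Big(\frac k2-\frac k4\Big)\ge\frac{\eta\lambda}{64\delta}-\frac18 .
$$

Since $m\ge2s-1$, averaging shows that some fixed string and labels have $\Phi\le B$ and

$$
\mathsf{Reg}\ge2B+F\Big(\frac{\eta\lambda}{64\delta}-3\Big). \tag{EC.13}
$$

**Choice of parameters.** Put $K=16\mathrm e/\eta_0$ and $\bar s=\min\{s,\theta^{-2}\}$. Note that $\eta\delta/(16\theta)\ge\mathrm e\delta/(K\theta)$. Take $\theta_0$ small enough that $\ln(\mathrm e/\theta_0)\ge2\ln K$. We exhibit an admissible pair with

$$
\frac\lambda\delta\ge\frac{\psi_\theta(s)}{2+4K}. \tag{EC.14}
$$

If $\mu(\bar s)\le2K\ln(\mathrm e/\theta)$, take $\delta=1$ and $\lambda=\frac12\ln(\mathrm e/\theta)$. This pair is admissible and satisfies (EC.14).

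Otherwise $\bar s>1$, because $\mu(1)\le2\ln(\mathrm e/\theta)$. Take

$$
\lambda=\ln\frac{\mathrm e}{\theta\sqrt{\bar s}}\in[1,\ln(\mathrm e/\theta)],\qquad\delta=K\sqrt{\lambda/\bar s}.
$$

Here $\iota(\bar s)=2\lambda-1$, so $\sqrt{\bar s\lambda}\ge\mu(\bar s)/\sqrt2>K\lambda$, which gives $\delta<1$. Also $\mathrm e\delta/(K\theta)=\sqrt\lambda\,\mathrm e^\lambda\ge\mathrm e^\lambda$ and $\lambda=\bar s\delta^2/K^2\le s\delta^2$. The pair is therefore admissible. It satisfies (EC.14) because

$$
\frac\lambda\delta=\frac{\sqrt{\bar s\lambda}}K\ge\frac{\mu(\bar s)}{\sqrt2K}\ge\frac{\psi_\theta(s)}{2\sqrt2K}.
$$

Finally, set $c_0=\eta_0/(128(2+4K))$ and decrease $\theta_0$ so that $c_0\ln(\mathrm e/\theta_0)\ge3$. Then (EC.13) and (EC.14) give

$$
\mathsf{Reg}\ge2B+F\big(2c_0\psi_\theta(s)-3\big)\ge2B+c_0F\psi_\theta(s).\qquad∎
$$

### Proof of Theorem 5

Take $T\ge m+2(m+1)/\epsilon$. The policy is deterministic, so we can build a fixed sequence of $T$ blocks by simulating it. Answer each of its first $m$ guess contracts with a label different from the guess. Make every other block normal. Then $\Phi\le B$.

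Let $k$ count the safe contracts before the $(m+1)$st guess, or all safe contracts if that guess does not occur within $T$ blocks. We claim that

$$
\frac k2\ge\frac{(\eta-\epsilon)(m+1)}\epsilon .
$$

If the guess does not occur, this follows from $k\ge T-m$. If it does, consider a second sequence that agrees with the first before that block, answers this guess with a wrong label, and then continues with $\bot$. On the second sequence the policy earns $F\eta k/2$, while $\mathsf{OPT}=F(k/2+m+1)$. Robustness gives the claim.

On the first sequence, each safe contract loses $F(1-\eta)/2$, and no block has negative regret. Hence

$$
\mathsf{Reg}\ge\frac{(1-\eta)(\eta-\epsilon)}{\epsilon}\,F(m+1).
$$

The theorem follows because $F(m+1)\ge\max\{F,2B\}$. ∎
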